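# An Approximation Scheme for Stochastic Three-Echelon Lot-Sizing with Returns, Lost Sales and Few Part Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-stage stochastic lot-sizing in a system that disassembles returned products, refurbishes $I$ parts and reassembles them, with setup costs on every process and lost sales. We assume that the parts form $m$ families, each with a common random yield and common discarding decisions. For refurbishing and reassembly, we assume non-negative echelon holding costs, and setup and echelon holding costs that are time-invariant or vary proportionally. We prove that, for any bounded data process, the problem splits within a factor $1+\varepsilon$ into independent single-item problems and one core problem. The number of stocks in the core is bounded in terms of $m$, $\varepsilon$ and a holding-to-penalty cost ratio $\gamma$ only. For fixed $m$, $\varepsilon$ and $\gamma$, Markov data and discrete quantities, a $(1+\varepsilon)$-optimal policy can therefore be computed in time polynomial in the input size and the total quantities. Unless P = NP, the scheme cannot be made fully polynomial even for $m=1$, and no constant factor is achievable for unrestricted $m$.

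**Keywords:** Lot-sizing · Remanufacturing · Multi-stage stochastic programming · Dynamic programming · Approximation scheme

## 1 Introduction

A remanufacturer does not choose its supply. Used products come back in quantities and conditions that are hard to predict, and a sale can be made only if every part of the product has been recovered and refurbished in time. When each operation also requires a setup, the lot sizes of all parts have to be coordinated before future returns and demands are known.

Quezada et al. [13] modeled this situation as a three-echelon lot-sizing problem on a scenario tree. Quezada, Gicquel and Kedad-Sidhoum [12] then derived valid inequalities that account for the limited returns. They did so for deterministic data, and left the stochastic problem as a research direction.

The stochastic problem presents two obstacles. A scenario tree grows exponentially with the number $T$ of periods. Dynamic programming avoids the tree when the data are Markovian, but its state consists of $2I+2$ stocks, so it grows exponentially with the number $I$ of parts. To the best of our knowledge, no method for this system avoids both obstacles while guaranteeing a near-optimal policy.

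We give such a method under the assumptions of Sect. 3.1. The parts must form a fixed number $m$ of families, the members of a family having the same yield and being discarded together. Refurbishing and reassembly must have non-negative echelon holding costs, and their costs must be time-invariant or vary proportionally. Demands, returns, yields, disassembly costs and discarding costs may be random, non-stationary and correlated. Our bounds involve a ratio $\gamma$. For time-invariant costs, $\gamma$ is the cost of holding the value added to one product by refurbishing over the whole horizon, divided by the lost sales penalty.

Our contributions are threefold.

1. We show that, at a loss of a factor $1+\varepsilon$, only $O\big(\frac{m^2}{\varepsilon}\log\frac{m(2+\gamma)}{\varepsilon}\big)$ stocks need to be controlled jointly (Theorem 1). Each remaining group of parts is planned by a single-item problem that sees only the external demand. For given $\gamma$, the bound does not depend on $I$, $T$, the quantities, the spread of the parts' costs or the law of the data.
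2. For Markov data with discrete quantities written in unary, we obtain a polynomial-time approximation scheme when $m$ and $\gamma$ are fixed (Theorem 2). The benchmark is the best fully adaptive policy.
3. We show that, unless P = NP, the running time cannot be polynomial in $1/\varepsilon$, even for one family, and that no constant factor is possible when $m$ is unrestricted (Propositions 4 and 5).

Section 2 reviews related works and Sect. 3 presents the model. The reduction is proved in Sect. 4. Its algorithmic consequences and their limits are given in Sect. 5, and Sect. 6 concludes.

## 2 Related Works

The system considered here has been treated by branch-and-cut [12, 13] and by stochastic dual dynamic integer programming [11, 19]. These methods were assessed numerically and come without polynomial bounds on their running time.

Worst-case results are available for simpler stochastic systems. With a single item, lot-sizing is polynomial in the size of the scenario tree [4], admits approximation schemes for independent demands [5], and admits constant-factor policies for correlated demands [9]. Without setup costs, serial systems decompose [1], assembly systems reduce to serial ones [14], and constant-factor policies are known for multi-echelon systems [8] and for remanufacturing [18]. Hu [6] recently obtained a $\sqrt2$ guarantee for echelon $(R,nQ)$ policies in two-stage serial systems. For deterministic assembly systems with unlimited supply, a 2-approximation is given in [7]. None of these results covers many parts with setups, limited random supply and lost sales.

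Two of our tools come from deterministic inventory theory. Grouping items by order frequency goes back at least to Roundy [15], and is used in approximation schemes for joint replenishment [10, 16]. Solving single-item problems separately and then repairing their conflicts is the split-and-uncross idea of Stauffer et al. [17]. In our setting a policy has no order intervals, so we group parts by their expected number of setups. The main additional difficulty is that all parts share the same lost sales decisions. We handle it by a second grouping, based on cumulative holding costs, and by a buffer stock.

## 3 Problem Description and Modeling

### 3.1 Production System

We follow the notation of [12]. Item $0$ is the used product, items $1,\dots,I$ are the recoverable parts, items $I+1,\dots,2I$ are the serviceable parts, and item $2I+1$ is the remanufactured product. Process $0$ is disassembly, process $i\in\{1,\dots,I\}$ refurbishes part $i$, and process $a=I+1$ is reassembly. Each part is measured in multiples of the amount contained in one product.

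The data of period $t$ are the returns $r^t$, the demand $d^t$, the yields $\pi_i^t\in[0,1]$, the setup costs $f_p^t$, the holding costs $h_j^t$, the discarding costs $q_j^t$, the unit disassembly cost $g^t$ and the lost sales penalty $l^t$. We also allow a set $\mathcal X^t\ni 0$ of admissible disassembly quantities, which may express a capacity, a minimum lot or whole units.

The numerical data are bounded non-negative random variables, observed before the decisions of their period. A *policy* bases these decisions only on the information available at that time. We make four assumptions.

- **(A1)** The parts are partitioned into $m$ *families*. In each period, the parts of a family have the same yield and are discarded in equal amounts.
- **(A2)** For $p\in\{1,\dots,I,a\}$ we have $f_p^t=f_p\sigma^t$, with constants $f_1,\dots,f_I>0$ and $f_a\ge0$, and a random profile satisfying $1\le\sigma^t\le\beta$.
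- **(A3)** For each part $i$ of a family $G$ we have $h_{I+i}^t-h_i^t=e_i\eta_G^t$, with a constant $e_i\ge0$ and a random profile satisfying $\eta_G^t\ge0$ and $\sum_t\eta_G^t\le1$. Moreover, $e_a^t:=h_{2I+1}^t-\sum_{i=1}^I h_{I+i}^t\ge0$.
- **(A4)** There is a constant $l>0$ with $l^t\ge l$ for all $t$.

The profiles are observed with the other data. We define

$$\gamma=\frac{\beta}{l}\sum_{i=1}^I e_i .$$

Time-invariant costs correspond to $\beta=1$, $\eta_G^t=1/T$ and $e_i=T(h_{I+i}-h_i)$. The mean holding costs, the setup cost range and the penalty used in the experiments of [12] give $\gamma<1$.

A family can be thought of as a module that passes or fails inspection as a whole, and whose components are then refurbished separately. The joint discarding rule in (A1) is a restriction in general. It costs nothing when discarding a part is never cheaper than keeping it until the end of the horizon.

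### 3.2 Natural Formulation

Let $X_p^t$ be the quantity processed, $Y_p^t=\mathbf 1[X_p^t>0]$ the setup indicator, $S_j^t$ the stock, $Q_j^t$ the quantity discarded and $L^t$ the lost sales. All variables are non-negative and the initial stocks are zero. We minimize over all policies

$$\mathbb E\sum_{t=1}^T\Big(\sum_{p=0}^{I+1} f_p^tY_p^t+\sum_{j=0}^{2I+1} h_j^tS_j^t+\sum_{j=0}^I q_j^tQ_j^t+g^tX_0^t+l^tL^t\Big)\tag{1}$$

subject to (A1) and, for all $t$ and $i=1,\dots,I$,

$$
\begin{aligned}
S_0^t&=S_0^{t-1}+r^t-X_0^t-Q_0^t, &\qquad X_0^t&\in\mathcal X^t,\\
S_i^t&=S_i^{t-1}+\pi_i^tX_0^t-X_i^t-Q_i^t,\\
S_{I+i}^t&=S_{I+i}^{t-1}+X_i^t-X_a^t,\\
S_{2I+1}^t&=S_{2I+1}^{t-1}+X_a^t-d^t+L^t, & L^t&\le d^t .
\end{aligned}\tag{2}
$$

We denote the infimum by $\mathrm{OPT}$.

### 3.3 Echelon Stock Reformulation

A *schedule* is a non-negative, non-decreasing random sequence $A=(A^0,\dots,A^T)$ such that $A^t$ is known in period $t$. Let $A_p$, $D$ and $\Lambda$ be the schedules of cumulative production on process $p$, cumulative demand and cumulative lost sales. They all start at zero. Cumulative sales are $V=D-\Lambda$. The net supply of family $G$ is $K_G^t=\sum_{s\le t}(\pi_i^sX_0^s-Q_i^s)$, which does not depend on the choice of $i\in G$.

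The stocks of parts and finished products are non-negative if and only if

$$K_G^t\ \ge\ A_i^t\ \ge\ A_a^t\ \ge\ V^t\qquad\text{for all } G,\ i\in G \text{ and } t.\tag{3}$$

For a schedule $A$, define its setup count and its echelon holding by

$$n(A)=\mathbb E\sum_{t=1}^T\sigma^t\,\mathbf 1[A^t>A^{t-1}],\qquad H_G(A)=\mathbb E\sum_{t=1}^T\eta_G^t\,(A^t-V^t).$$

Substituting $S_i=K_G-A_i$, $S_{I+i}=A_i-A_a$ and $S_{2I+1}=A_a-V$ turns (1) into

$$U+P+f_a\,n(A_a)+\mathbb E\sum_te_a^t(A_a^t-V^t)+\sum_G\sum_{i\in G}\big(f_i\,n(A_i)+e_iH_G(A_i)\big).\tag{4}$$

Here $P=\mathbb E\sum_tl^tL^t\ge l\,\mathbb E\Lambda^T$, and

$$U=\mathbb E\sum_t\Big(f_0^tY_0^t+g^tX_0^t+h_0^tS_0^t+\sum_{j=0}^Iq_j^tQ_j^t+\sum_G\sum_{i\in G}h_i^t(K_G^t-V^t)\Big).$$

All terms of (4) are non-negative, and $U$ and $P$ depend only on $X_0$, $Q$ and $L$.

The minimum or the sum of two schedules is a schedule, and it increases only when one of the two does. Hence

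$$n(\min\{A,B\})\le n(A)+n(B),\qquad n(A+B)\le n(A)+n(B).\tag{5}$$

## 4 Reduction to a Bounded Number of Stocks

By (5), a schedule with many setups can be capped by a schedule with few setups at a small relative cost. We use this to plan separately those parts that are set up much more often than some other part of their family, but much less often than reassembly. A part planned separately does not anticipate lost sales, so we do this only for parts whose total echelon holding cost is small compared with $l$. We then show that all other parts can be merged into few groups.

### 4.1 Core and Single-Item Problems

Fix $\varepsilon\in(0,1]$ and set

$$\theta=\frac{\varepsilon}{5m},\qquad \omega=\frac{\theta l}{\beta},\qquad \kappa=\min\Big\{3+\log_{1+\theta}\frac{1+\gamma}{\theta^4},\ \ 1+\log_{1+\theta}(\beta T)\Big\}.$$

Order the parts of each family by non-decreasing $e_i/f_i$. For a set $b$ of parts, write $f(b)=\sum_{i\in b}f_i$ and $e(b)=\sum_{i\in b}e_i$.

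A *configuration* cuts each family into *blocks* of consecutive parts, and declares a possibly empty run of consecutive blocks of the family to be *detached*. The other blocks are *kept*. In each family, we require that

- the first block is kept,
- at most $\kappa$ blocks are kept, and
- the sum of $e(b)$ over the detached blocks is at most $\omega$.

For each family $G$, put

$$\Phi_G=\sum_{b\subseteq G\text{ detached}}\big(f(b)+f_a\big),\qquad \delta_G=\Phi_G/\omega .$$

**The core problem.** Its decisions are $X_0$, $Q$, $L$, $A_a$ and one production schedule $A_b$ for each kept block $b$. The constraints are those of the original problem, with (3) replaced by $K_G\ge A_b\ge A_a\ge V$ for the kept blocks $b\subseteq G$. Let $\hat A_G$ denote the schedule of the first block of $G$. The objective is

$$
\begin{aligned}
&U+(1+m\theta)P+f_a\,n(A_a)+\mathbb E\sum_te_a^t(A_a^t-V^t)\\
&\quad+\sum_G\Big(2\Phi_G\,n(\hat A_G)+\sum_{b\subseteq G\text{ kept}}\big(f(b)\,n(A_b)+e(b)H_G(A_b)\big)\Big).
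\end{aligned}\tag{6}
$$

The core has at most $m(\kappa+1)+2$ stocks, namely $S_0$ and the echelon stocks $K_G-V$, $A_b-V$ and $A_a-V$.

**The single-item problems.** For each detached block $b\subseteq G$, we seek a schedule $B_b$ with $B_b^0\le\delta_G$ and $B_b^t\ge D^t$ for all $t$ that minimizes

$$\big(f(b)+f_a\big)\,n(B_b)+e(b)\,\mathbb E\sum_t\eta_G^t\,(B_b^t-D^t-\delta_G)^+ .\tag{7}$$

This is an uncapacitated lot-sizing problem with a free buffer of $\delta_G$ units. It involves no supply constraint, no lost sales and no decision of the core.

The *value* $W(\mathcal C)$ of a configuration $\mathcal C$ is the infimum of (6) plus the sum of the infima of (7) over the detached blocks.

**Theorem 1.** *Under (A1)–(A4), for any bounded data process,*

$$\mathrm{OPT}\ \le\ \min_{\mathcal C}W(\mathcal C)\ \le\ (1+\varepsilon)\,\mathrm{OPT}.$$

The two inequalities follow from Propositions 1 and 2, respectively.

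### 4.2 Building a Policy from a Configuration

**Proposition 1.** *Take a configuration and feasible solutions of its core and single-item problems. Use the core decisions $X_0$, $Q$ and $L$, and the production schedules*

$$
A_i'=\begin{cases}A_b&\text{if } i\in b,\ b\text{ kept},\\ \min\{\hat A_G,B_b\}&\text{if } i\in b\subseteq G,\ b\text{ detached},\end{cases}
\qquad A_a'=\min\Big\{A_a,\ \min_{b\text{ detached}}B_b\Big\}.
$$

*This is a feasible policy. Its cost is at most (6) plus the sum of the costs (7).*

*Proof.* The sequences $A_i'$ and $A_a'$ are schedules starting at zero. The core constraints give $K_G\ge A_i'\ge A_a'$. Since $A_a\ge V$ and $B_b\ge D\ge V$, we also have $A_a'\ge V$. Thus (3) holds.

We now bound the terms of (4). The terms $U$, $P$ and those of the kept blocks appear in (6). For reassembly, $A_a'\le A_a$ and $e_a^t\ge0$, so the holding term is at most that of the core. By (5), its setup cost is at most

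$$f_a\,n(A_a)+f_a\sum_{b\text{ detached}}n(B_b),$$

and the second term is paid for in (7).

Let $i$ belong to a detached block $b\subseteq G$. By (5), $n(A_i')\le n(\hat A_G)+n(B_b)$. Moreover,

$$(A_i')^t-V^t\ \le\ (B_b^t-D^t-\delta_G)^++\delta_G\,\mathbf 1[\hat A_G^T>0]+\Lambda^T .$$

Indeed, the left-hand side is zero if $\hat A_G^T=0$, and it is always at most $B_b^t-D^t+\Lambda^t$. Since $\sum_t\eta_G^t\le1$ and $\Pr(\hat A_G^T>0)\le n(\hat A_G)$, we get

$$H_G(A_i')\le\mathbb E\sum_t\eta_G^t(B_b^t-D^t-\delta_G)^++\delta_G\,n(\hat A_G)+\mathbb E\Lambda^T .$$

The cost of the detached parts of $G$ that is not paid for in (7) is therefore at most

$$\Phi_G\,n(\hat A_G)+\omega\big(\delta_G\,n(\hat A_G)+\mathbb E\Lambda^T\big)\ \le\ 2\Phi_G\,n(\hat A_G)+\theta P .$$

Summed over the $m$ families, these are exactly the additional terms in (6). $\square$

### 4.3 Existence of a Good Configuration

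**Proposition 2.** *For every feasible policy of cost $Z$, there is a configuration $\mathcal C$ with $W(\mathcal C)\le(1+\varepsilon)Z$.*

*Proof.* We keep $X_0$, $Q$, $L$ and $A_a$ fixed throughout, and write $n_a=n(A_a)$. Suppose first that $\kappa$ equals the first term in its definition. Steps 1 to 5 are applied to each family $G$, whose parts we number $1,2,\dots$ in the order of Sect. 4.1.

*Step 1: sorting the schedules.* By (3), every schedule in $\{A_i:i\in G\}\cup\{A_a\}$ is feasible for every part of $G$. Among the pairs $(n(A),H_G(A))$ of these schedules, consider those that are minimal for the componentwise order, and retain one schedule for each. Give part $i$ the retained schedule that minimizes $n(A)+(e_i/f_i)H_G(A)$, breaking ties by the smaller $n(A)$. The cost does not increase.

Let $(n_i,H_i)$ be the pair now used by part $i$. We claim that

$$n_1\le n_2\le\dots\le n_{|G|}\le n_a,\qquad H_1\ge H_2\ge\dots\ge H_{|G|}.\tag{8}$$

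Parts with equal ratios receive the same schedule. If $e_i/f_i<e_j/f_j$, adding the optimality inequalities of $i$ and $j$ gives $H_i\ge H_j$, and minimality of the pairs then gives $n_i\le n_j$. Finally, $A_a$ has the smallest holding of all the schedules considered, so no minimal pair has a count above $n_a$.

*Step 2: merging the heavy parts.* Put $w_i=e_1+\dots+e_i$. Call part $i$ *light* if $w_i\le\omega$, and *heavy* otherwise.

Take the first heavy part $i$ not yet in a block, and form the block of all $j\ge i$ with $w_j\le(1+\theta)w_i$. Give all its members the schedule of $i$. Repeat until every heavy part is in a block. By (8), no setup cost increases.

To bound the holding cost, write

$$\sum_je_jH_j=\int_0^\infty e(\{j:H_j>x\})\,dx .$$

Before the change, the set $\{j:H_j>x\}$ is a prefix $\{1,\dots,s\}$. If it is empty or $s$ is light, the change does not affect it. Otherwise it is extended to the end of the block containing $s$, and its weight becomes at most $(1+\theta)w_s$. So the holding cost $\sum_j e_jH_j$ grows by a factor of at most $1+\theta$.

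The values $w_i$ at the first parts of successive blocks grow by factors larger than $1+\theta$. They lie in $(\omega,\gamma\omega/\theta]$, because $\sum_{i=1}^Ie_i=\gamma\omega/\theta$. Hence there are at most $1+\log_{1+\theta}((1+\gamma)/\theta)$ heavy blocks.

*Step 3: merging the light parts.* Take the last light part $j$ not yet in a block, and form the block of all $i\le j$ with $(1+\theta)n_i\ge n_j$. Give all its members the schedule of $j$, and repeat. By (8), no holding cost increases. Each setup cost grows by a factor of at most $1+\theta$.

After Steps 1 to 3 have been applied to all families, we have a feasible policy of cost

$$Z'\le(1+\theta)Z,\tag{9}$$

in which every block $b$ has a single schedule $A_b$. Put $N_b=n(A_b)$, and let $\hat N_G$ be the count of the first block of $G$.

The counts of successive light blocks increase by factors larger than $1+\theta$. If $\hat N_G=0$, then (3) gives $n_a=0$, so all counts are zero and there is at most one light block.

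*Step 4: choosing the detached blocks.* Detach the light blocks that satisfy

$$\hat N_G/\theta<N_b<\theta^2n_a .\tag{10}$$

They are consecutive, they do not include the first block, and their total weight is at most $\omega$.

A kept light block has its count in $[\hat N_G,\hat N_G/\theta]$ or in $[\theta^2n_a,n_a]$. There are thus at most $2+3\log_{1+\theta}(1/\theta)$ of them. Together with the heavy blocks, at most $\kappa$ blocks are kept, and we have a configuration $\mathcal C$.

Summing a geometric series gives

$$\sum_{b\subseteq G\text{ detached}}N_b\ \le\ \theta^2n_a\,\frac{1+\theta}{\theta}\ \le\ 2\theta n_a .\tag{11}$$

*Step 5: solutions of the single-item problems.* The schedule $A_b$ of a detached block covers only the sales $V$, whereas (7) requires the whole demand to be covered. We supply the lost sales in batches of size $\delta_G$, which is positive as soon as $G$ has a detached block:

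$$B_b^t=A_b^t+\delta_G\big(1+\lfloor\Lambda^t/\delta_G\rfloor\big).$$

This is a schedule with $B_b^0=\delta_G$ and $B_b^t\ge V^t+\Lambda^t=D^t$. It also satisfies $B_b^t-D^t-\delta_G\le A_b^t-V^t$. The added term increases in at most $\Lambda^T/\delta_G$ periods, so (5) gives

$$n(B_b)\le N_b+\beta\,\mathbb E\Lambda^T/\delta_G .$$

We have $\beta\Phi_G/\delta_G=\beta\omega=\theta l$. Using (11), the sum of the costs (7) over the detached blocks of $G$ is therefore at most

$$\sum_{b\subseteq G\text{ detached}}\big(f(b)N_b+e(b)H_G(A_b)\big)+2\theta f_an_a+\theta P.\tag{12}$$

*Step 6: a solution of the core.* The decisions $X_0$, $Q$, $L$, $A_a$ and the schedules of the kept blocks are feasible for the core. Their objective (6) equals

$$Z'-\sum_G\sum_{b\subseteq G\text{ detached}}\big(f(b)N_b+e(b)H_G(A_b)\big)+m\theta P+\sum_G2\Phi_G\hat N_G .\tag{13}$$

By (10) and (11),

$$2\Phi_G\hat N_G\le2\theta\sum_{b\subseteq G\text{ detached}}\big(f(b)+f_a\big)N_b\le2\theta\sum_{b\subseteq G\text{ detached}}f(b)N_b+4\theta^2f_an_a .$$

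Adding (12) for all families to (13) yields

$$W(\mathcal C)\le Z'+2m\theta P+2\theta\sum_{b\text{ detached}}f(b)N_b+m(2\theta+4\theta^2)f_an_a .$$

The quantities $P$, $\sum_{b\text{ detached}} f(b)N_b$ and $f_an_a$ are distinct non-negative terms of $Z'$. As $\theta\le1/5$, each has a coefficient of at most $3m\theta$. With (9),

$$W(\mathcal C)\le(1+3m\theta)(1+\theta)Z\le(1+5m\theta)Z=(1+\varepsilon)Z .$$

It remains to treat the case $\kappa=1+\log_{1+\theta}(\beta T)$. Apply Step 1, apply Step 3 to all parts, and detach nothing. By (3),

$$n_a\le\beta T\Pr(A_a^T>0)\le\beta T\,n_1 ,$$

so each family has at most $\kappa$ blocks. The core objective is at most $(1+\theta)Z+m\theta P\le(1+\varepsilon)Z$. $\square$

The last paragraph shows that grouping by setup counts alone leaves a number of stocks logarithmic in $T$. Steps 2, 4 and 5 are what remove this dependence. Note also that schedules are selected by comparing expectations, before any data are observed. This is why no assumption on the law of the data is needed.

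## 5 Computational Complexity

### 5.1 Approximation Scheme

We call an instance *discrete and Markovian* if it has the following properties.

- The information observed in period $t$ is the state of a finite, possibly non-stationary Markov chain, and the data of period $t$ are functions of this state. The states, transition probabilities and data are listed explicitly and are rational.
- Returns, demands and the elements of $\mathcal X^t$ are integers, and the yields are multiples of $1/k$ for some integer $k$.

This includes deterministic data, explicit scenario trees and stagewise independent data. In the last case, the number of scenarios is in general exponential in the input size. Let $M$ be an integer upper bound on $k\sum_tr^t$ and $k\sum_td^t$ over all scenarios.

**Proposition 3.** *In a discrete and Markovian instance, the optimal values of the original problem, of the core problems and of the single-item problems do not change if all stocks and schedules are restricted to $\{0,1/k,\dots,M/k\}$.*

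*Proof.* We use the standard random rounding of difference constraints. Take a solution of the original or core problem and keep $X_0$ fixed. In the variables $S_0$, $K_G$, $V$ and the production schedules, the constraints are (3) or its core version, the monotonicity of the schedules, the zero initial values, and

$$0\le S_0^t\le S_0^{t-1}+r^t-X_0^t,\qquad K_G^t\le K_G^{t-1}+\pi_i^tX_0^t\ \ (i\in G),\qquad 0\le V^t-V^{t-1}\le d^t .$$

Each constraint bounds a variable, or a difference of two variables, by a multiple of $1/k$.

For a fixed $u\in[0,1)$, apply the map $x\mapsto\lfloor kx+u\rfloor/k$ to all these variables. It preserves the constraints, uses no future information and creates no setup. The costs other than setups are affine in these variables, so their average over a uniform $u$ is unchanged. Some $u$ therefore gives a solution that is no more expensive. Its variables lie between $0$ and $\sum_tr^t\le M/k$.

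In a single-item problem, replace $B_b$ by $\min\{\lfloor kB_b\rfloor,M\}/k$. This schedule is feasible and increases neither term of (7). $\square$

**Theorem 2.** *For discrete and Markovian instances satisfying (A1)–(A4), a policy of expected cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time*

$$\big((I+1)(M+1)\big)^{O(m\kappa)}\cdot(\text{input size})^{O(1)} .$$

*For fixed $m$, $\varepsilon$ and $\gamma$, this is polynomial in the input size and $M$. For fixed $m$, $\varepsilon$ and $\beta$, it is quasi-polynomial in the input size and $M$, whatever the value of $\gamma$.*

*Proof.* The period costs and constraints of the core depend only on the state of the chain, the incoming and outgoing stocks, $X_0^t$ and $L^t$. By Proposition 3, backward dynamic programming solves the core exactly, with $(M+1)^{O(m\kappa)}$ state–decision pairs for each period and each state of the chain. It solves a single-item problem in time polynomial in the input size and $M$, the only stock being $B_b^t-D^t$.

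The number of detached blocks is not bounded, so we do not list all configurations. For each family, we enumerate only the kept blocks, the interval $J_G$ of detached parts and the number $s_G$ of detached blocks. This gives $(I+1)^{O(m\kappa)}$ choices.

Such a choice determines $\Phi_G=f(J_G)+s_Gf_a$, hence $\delta_G$ and the core problem. It also determines problem (7) for each of the $O(I^2)$ subintervals $b$ of $J_G$. We solve all these problems. The cheapest partition of $J_G$ into $s_G$ intervals is then a shortest path with exactly $s_G$ arcs in an acyclic graph.

We thus obtain a configuration minimizing $W$, together with optimal solutions of its problems. By Proposition 1 and Theorem 1, their combination costs at most $(1+\varepsilon)\mathrm{OPT}$. To execute it, one tracks the stocks of the core and of the single-item problems as if each were run alone, and takes the minima of Proposition 1 in each period. $\square$

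### 5.2 Limits of the Scheme

**Proposition 4.** *Unless P = NP, no algorithm finds a $(1+\varepsilon)$-optimal policy for the instances of Theorem 2 in time polynomial in the input size, $M$ and $1/\varepsilon$. This holds even for $m=1$, $T=3$, $\gamma\le2$ and an explicit scenario tree.*

*Proof.* Computing a maximum cut of an unweighted graph is NP-hard [3]. Take a graph with vertices $1,\dots,I$ and edge set $E\neq\emptyset$. Put $\nu=(I+1)(2I+1)$ and $\rho=1/(2|E|\nu)$.

There is one part per vertex. All yields are 1, and $2I+3$ products are returned in period 1. We set

$$\sigma^t=1,\qquad f_i=1,\qquad e_i=\frac{2I+2-2i}{\nu},\qquad \eta=(1,0,0),\qquad (l^1,l^2,l^3)=(3I,\tfrac12,3I).$$

All costs in $U$, as well as $f_a$ and $e_a^t$, are zero. Since $\sum_ie_i\le1$, we have $\gamma\le2$.

Each edge $ij$ defines two *tests*, the pairs $\{2i-1,2j\}$ and $\{2i,2j-1\}$. The first demand is $d^1=1$. In period 2, at most one test is revealed, each with probability $\rho$.

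- If a test is revealed, then $d^2=1$ and $d^3$ is uniform on the two numbers of the test.
- Otherwise $d^2=0$, and the conditional law of $d^3$ is chosen so that, overall, $\Pr(d^3=y)=(2I+2-y)/\nu$ for $y=1,\dots,2I+1$. This is possible because the tests have total probability $1/\nu$.

By Proposition 3, some optimal policy is integral. We may assume that it disassembles all returns at once and discards nothing. Two setups per part suffice to serve all demands without holding cost, so $\mathrm{OPT}\le2I$ and no sale is lost in period 1. No sale is lost in period 3 either, since serving the whole demand there costs at most $I$.

Let $x_i=A_i^1-1\in\{0,\dots,2I+2\}$, and let $s\in\{0,1\}$ be the sales in period 2. Part $i$ needs a second setup exactly when $x_i<s+d^3$, and never needs a third. The indicator of this event is $\mathbf 1[d^3>x_i]+s\,\mathbf 1[d^3=x_i]$. Optimizing $s$ in each test shows that $\mathrm{OPT}$ is the minimum over $x$ of

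$$I+\sum_ic_i(x_i)+\frac\rho2\cdot\#\{\text{tests containing some }x_i\},\qquad c_i(x)=e_ix+\Pr(d^3>x).$$

We have $c_i(x)-c_i(x-1)=(x-2i)/\nu$. So $c_i$ is minimal at $2i-1$ and $2i$, and is larger by at least $1/\nu$ elsewhere. The last term of the objective lies in $[0,1/(2\nu)]$. Every optimal $x$ therefore has $x_i\in\{2i-1,2i\}$, and the parities of the $x_i$ define a cut.

An edge contributes one test to the count if it is cut, and two otherwise. If $\mu$ is the size of a maximum cut, then

$$\mathrm{OPT}=I+\sum_ic_i(2i)+\frac\rho2\,(2|E|-\mu).$$

For $\varepsilon=\rho/(8I)$, the cost of a $(1+\varepsilon)$-optimal policy is within $\rho/4$ of $\mathrm{OPT}$. This cost can be evaluated on the tree, and it determines $\mu$. $\square$

**Proposition 5.** *Unless P = NP, when $m$ is unrestricted, no algorithm polynomial in the input size and $M$ has approximation ratio $o(\log I)$. This holds even for deterministic data, $\gamma=0$ and yields in $\{0.5,0.6\}$.*

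*Proof.* Take a feasible set cover instance with elements $1,\dots,I$ and sets $C_1,\dots,C_T$, and an integer $c\in\{1,\dots,T\}$. Each element is a part and forms its own family. Let $\pi_i^t=0.6$ if $i\in C_t$, and $\pi_i^t=0.5$ otherwise. The only returns are $r^1=10c$ and the only demand is $d^T=5c+1$. Set $f_0^t=1$, $f_i^t=1/I$ for $i=1,\dots,I$, and $l^t=T$. All other costs are zero.

If some $c$ sets form a cover, disassembling 10 products in each of their periods yields at least $5c+1$ units of every part. Then $\mathrm{OPT}\le c+1\le2c$.

Conversely, suppose that the disassembly periods of a plan leave some element uncovered. At most $5c$ units of that part are recovered, so the plan loses at least one sale and costs at least $T$. Every plan thus gives a cover of size at most its cost, consisting either of its disassembly periods or of all $T$ sets.

Trying every $c$ turns an approximation ratio $\alpha$ into a ratio $2\alpha$ for set cover. For every $\zeta>0$, approximating set cover within $(1-\zeta)\ln I$ is NP-hard [2]. $\square$

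## 6 Conclusion and Perspectives

We considered a stochastic three-echelon remanufacturing problem with few part families and proportional refurbishing and reassembly costs. For a bounded ratio $\gamma$, a near-optimal policy needs to coordinate only a bounded number of stocks, whatever the number of parts, the horizon and the law of the data. For discrete Markov data with quantities written in unary, this gives a polynomial-time approximation scheme. A fully polynomial one does not exist unless P = NP.

The exponent of the scheme is large, and we have made no computational study. Proposition 1 applies, however, to any configuration and to any feasible solutions of its problems. It would be worth testing it with a few kept blocks and a core solved by the methods of [11–13].

Three theoretical questions remain open. The first is whether the logarithmic dependence of the number of stocks on $\gamma$ is necessary. The second is whether the scheme extends to parts that share a yield but are discarded individually. The third is whether a similar reduction holds for reassembly networks of arbitrary depth.
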